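# The quantum decoupling error to within one bit per sender

Claude

*Autonomous unpublished manuscript*

**Abstract.** When quantum information decoupling fails, the trace distance saturates, but the relative entropy keeps counting the bits of correlation that survive. We determine this number in the one-shot setting. Let $m$ senders apply independent unitary 2-designs to their shares of an arbitrary finite-dimensional state, followed by an arbitrary joint channel. We prove that the average relative entropy error lies within $m$ bits of a closed formula, built from the logarithm of a sum of $2^m$ marginals that need not commute. The constant $m$ is optimal for this formula. For Weyl-covariant channels, such as partial traces, the same estimate holds for the best local unitaries.

For one sender, we reduce the formula to the mean positive part of a classical random variable, up to 2.5 bits. For $n$ i.i.d. copies and any fixed number of senders, we determine the $\sqrt n$ term. Our bounds also give the average entropy of an unnormalized network of $m$ random tensors to within $m$ bits, for an arbitrary bulk state and any number of competing cuts. We bound the effect of normalization explicitly.

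## I. Introduction

In quantum information decoupling, a system $A$ correlated with an environment $E$ is rotated by a random unitary and sent through a channel $\mathcal T_{A\to C}$. The aim is to leave $C$ independent of $E$. This primitive underlies state merging and quantum channel coding [1, 2]. Berta, Cheng and Yao [3] studied its relative entropy error

$$\epsilon_{\rm dec}=\mathbb E\,D\big(\mathcal T(U\rho_{AE}U^*)\,\big\|\,\omega_C\otimes\rho_E\big),$$

where $\omega_{A'C}$ is the normalized Choi state of $\mathcal T$. They bounded it by sandwiched Rényi entropies and found its exponential decay rate for the partial trace at low cost rates.

Their criterion raises a question that has no counterpart for bounded distances: *how large is the error when it is not small?* Von Neumann entropies do not answer it. Let $\rho_{AE}$ be the equal mixture of the maximally entangled and maximally mixed states on $n$ qubit pairs, and discard half of $A$. Then $H(A|E)_\rho+H(A'|C)_\omega$ lies between 0 and 1, while the error is $n/2-O(1)$ bits.

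We answer the question for every state and channel, and for any number of senders. Let $A=A_1\cdots A_m$ and $U=U_1\otimes\cdots\otimes U_m$, with the $U_i$ drawn independently from unitary 2-designs. Define

$$J:=\operatorname{Tr}(\rho_{AE}\otimes\omega_{A'C})\Big[\log\sum_{S\subseteq[m]}\rho_{A_SE}\otimes\omega_{A'_SC}-\log(\rho_E\otimes\omega_C)\Big],\tag{1}$$

where each marginal is tensored with the identity on the missing systems. We prove that

$$J-m\ \le\ \epsilon_{\rm dec}\ \le\ J+\sum_{i=1}^m\log\frac{|A_i|^2}{|A_i|^2-1}.\tag{2}$$

In particular, $|\epsilon_{\rm dec}-J|\le m$ in all dimensions. The main new ingredient is the lower bound. It requires only 1-designs, and for covariant channels it therefore applies to every fixed choice of local unitaries.

The proof treats decoupling as the contraction of a fixed state with independent random vectors, so it also covers random tensor networks. Table I summarizes the results.

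| Quantity | Formula | Accuracy |
|---|---|---|
| Error of $m$ independent 2-designs | $J$ | $m$ bits |
| Error of the best local unitaries, Weyl-covariant channel | $J$ | $m$ bits |
| Error of one 2-design | $\mathbb E(Z_\rho+Z_\omega)_+$ | 2.5 bits |
| Error of $m$ independent 2-designs on $n$ copies | $n(H_\emptyset-H_*)+\sqrt n\,\mathbb E\max_{S\in\mathcal M}G_S$ | $o(\sqrt n)$ |
| Network entropy, arbitrary bulk state | $-\operatorname{Tr}\rho\log\sum_S2^{-a(S)}\rho_S$ | $m$ bits |
| Network entropy, arbitrary pure links | expected minimum cut with random capacities | $m$ bits |

*Table I. See Theorems 5, 7 and 9 and Corollary 12 for the notation. The last two rows concern unnormalized networks; see Remark 13.*

*Relation to previous work.* For $m=1$, the upper bound in Eq. (2) is an intermediate step in the proof of [3, Theorem 3]. That step uses operator concavity, as in earlier work on covering problems [4, 5], and its extension to several senders is straightforward. Our converse shows that it loses only a constant. Subsequent work treats infinite-dimensional decoupling [6] and exact trace-distance exponents [7]. For privacy amplification, second-order results under divergence criteria appear in [8, 9].

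Multi-sender decoupling in trace distance was established in [10] without simultaneous smoothing. We also avoid simultaneous typicality, which fails in general [11].

The average output entropy generalizes Page's problem [12]. In random tensor networks [13], it models the quantum extremal surface prescription. Akers and Penington [14] showed that this prescription needs leading-order corrections for incompressible bulk states. They gave no general formula when the area difference lies between the conditional min- and max-entropies [14, Eq. (1.12)]. Corollary 12(i) provides one for the tensor network model.

Cheng, Lancien, Penington, Walter and Witteveen [15] obtained the limiting spectrum for two non-intersecting minimal cuts, and the entropy up to $O(\log n)$, following predictions in [14, 16]. Theorem 9 allows any i.i.d. background state and any family of minimal cuts. Corollary 12(ii) gives the entropy for arbitrary link states up to a constant.

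Our converse combines the variational formula behind Kosaki's expression for relative entropy [17] with a projection argument familiar from noncommutative Khintchine inequalities [18].

*Outline.* Section II fixes notation, and Section III proves the one-shot bounds. Sections IV, V and VI treat a single sender, second-order asymptotics and random tensor networks. Section VII concludes.

## II. Preliminaries

### A. Notation

All Hilbert spaces are finite-dimensional. Logarithms are to base two unless written $\ln$, and operator logarithms are taken on the support. We put $H(X)=-\operatorname{Tr}X\log X$ for every $X\ge0$, normalized or not. Spectral projections are written $\{X\le t\}$.

For a vector $\chi$, the marginal of $|\chi\rangle\langle\chi|$ on $Y$ is $\chi_Y$. Operators are tensored with identities when they act on a larger space. The trace, rank or entropy of a marginal always refers to its own space. The normalized maximally entangled state is $\Phi$. The Wasserstein distance $W_1$ between real random variables is the $L^1$ distance between their distribution functions.

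For $T\ge0$ and $t>0$, completing the square gives

$$\Big\langle v\Big|\frac{T}{T+t}\Big|v\Big\rangle=\min_w\Big\{\|v-w\|^2+\frac1t\langle w|T|w\rangle\Big\},\tag{3}$$

with minimizer $w=t(T+t)^{-1}v$. We use this together with

$$\ln a=\int_0^\infty\Big(\frac a{a+t}-\frac1{1+t}\Big)\frac{dt}t,\qquad a>0.\tag{4}$$

### B. Random contractions

Let $\theta$ be a state on $V_1\cdots V_mO$, with purification $\psi$ on $V_1\cdots V_mO\bar O$. Each $S\subseteq[m]$ defines a *cut* $V_SO:V_{S^c}\bar O$. We write

$$\theta_S:=\theta_{V_SO},\qquad N:=\sum_{S\subseteq[m]}\theta_S,\qquad H_{\rm cut}(\theta):=-\operatorname{Tr}\theta\log N.$$

Since $N\ge\theta$, the vector $\psi$ lies in the support of $N$.

**Definition 1.** A random vector $g\in V$ with finite fourth moments is *isotropic* if $\mathbb E|g\rangle\langle g|=I$. For $\kappa\ge1$, it is *$\kappa$-scrambling* if, in addition,

$$\mathbb E\big[|g\rangle\langle g|\otimes\langle g|\xi_{VY}|g\rangle\big]\le\kappa\,(\xi_{VY}+I_V\otimes\xi_Y)\tag{5}$$

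for every system $Y$ and every $\xi_{VY}\ge0$.

We need two examples. Below, $F$ denotes the swap operator.

(a) A uniformly random vector of norm $\sqrt d$ in $\mathbb C^d$ satisfies $\mathbb E|g\rangle\langle g|^{\otimes2}=\frac d{d+1}(I+F)$. It is 1-scrambling.

(b) Let $V=AA'$, $d=|A|\ge2$ and $|g\rangle=d\,U_A^*|\Phi\rangle$. This vector is isotropic if $U$ is drawn from a 1-design. For a 2-design, the Haar second moment (see [3, Appendix A]) shows that the left side of Eq. (5) equals

$$\frac{d^2}{d^2-1}\Big(\xi_{AA'Y}+\xi_Y-\frac1d\xi_{AY}-\frac1d\xi_{A'Y}\Big).$$

Hence $g$ is $\frac{d^2}{d^2-1}$-scrambling.

Throughout, $g_i\in V_i$ are independent and isotropic, $g_S=\bigotimes_{i\in S}g_i$, and $g=g_{[m]}$. We call the family *scrambling with constant $\kappa=\prod_i\kappa_i$* if each $g_i$ is $\kappa_i$-scrambling.

Every $g_S$ is isotropic. Thus $\phi\mapsto\langle g_S|\phi\rangle$ is an isometry into the square-integrable random vectors, and its adjoint is a contraction:

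$$\mathbb E\|\langle g_S|\phi\rangle\|^2=\|\phi\|^2,\qquad\|\mathbb E[g_S\otimes y]\|^2\le\mathbb E\|y\|^2.\tag{6}$$

Here $y$ may depend on all the $g_i$.

The *output* of the contraction is

$$x:=\langle g|\psi\rangle\in O\bar O,\qquad X:=x_O=\langle g|\theta|g\rangle.$$

It satisfies $\mathbb EX=\theta_\emptyset$. Its averaged spectrum is described by the random variable $\Lambda$ with law

$$\mathbb Ef(\Lambda)=\mathbb E\operatorname{Tr}Xf(-\log X).$$

In particular, $\mathbb E\Lambda=\mathbb EH(X)$. The moment assumption gives $\mathbb E|\Lambda|<\infty$, which justifies integrating Eq. (4) under the expectation. Finally, we set

$$k(t):=\mathbb E\Big\langle x\Big|\frac X{X+t}\Big|x\Big\rangle.$$

## III. Quantum information decoupling

### A. Achievability bound

**Theorem 2.** If the $g_i$ are scrambling with constant $\kappa$, then for every $t>0$,

$$k(t)\le\Big\langle\psi\Big|\frac{\kappa N}{\kappa N+t}\Big|\psi\Big\rangle.\tag{7}$$

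Consequently, $\mathbb EH(X)\ge H_{\rm cut}(\theta)-\log\kappa$.

**Proof.** The left side of Eq. (5) is a positive map of $\xi$. Applying Eq. (5) to each $g_i$ in turn and using independence gives

$$\mathbb E\big[|g\rangle\langle g|\otimes X\big]\le\kappa N.\tag{8}$$

Fix a vector $\phi$ and use $w=\langle g|\phi\rangle$ in Eq. (3). By Eqs. (6) and (8),

$$k(t)\le\|\psi-\phi\|^2+\frac1t\langle\phi|\kappa N|\phi\rangle.$$

Minimizing over $\phi$ proves Eq. (7). Integration by Eq. (4) gives $\mathbb E\operatorname{Tr}X\ln X\le\langle\psi|\ln(\kappa N)|\psi\rangle$. ∎

### B. Converse bound

Each cut separately bounds the output entropy. The next theorem shows that these bounds can be combined inside one operator logarithm.

**Theorem 3.** Let the $g_i$ be independent and isotropic. For each $S$, let $\tau_S\ge0$ act on $V_SO$ and let $\bar\tau_S\ge0$ act on $V_{S^c}\bar O$. Suppose that

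$$\sum_S(\operatorname{Tr}\tau_S+\operatorname{Tr}\bar\tau_S)\le1,$$

and that $\psi$ lies in the support of $T:=\sum_S(\tau_S+\bar\tau_S)$. Then

$$\mathbb EH(X)\le-\langle\psi|\log T|\psi\rangle.$$

**Proof.** Take the minimizer in Eq. (3) for the output, and pull it back to the input:

$$y_t:=t(X+t)^{-1}x,\qquad\phi_t:=\mathbb E[g\otimes y_t].$$

Since $\psi=\mathbb E[g\otimes x]$, Eq. (6) gives

$$\|\psi-\phi_t\|^2\le\mathbb E\|x-y_t\|^2=k(t)-\frac1t\mathbb E\langle y_t|X|y_t\rangle.\tag{9}$$

We claim that this one family of vectors satisfies, for every cut,

$$\int_0^\infty(\phi_t)_{V_SO}\,\frac{dt}{t^2}\le I,\qquad\int_0^\infty(\phi_t)_{V_{S^c}\bar O}\,\frac{dt}{t^2}\le I.\tag{10}$$

Fix $u\in V_SO$ and define the random vector $\tilde u=\langle g_S|u\rangle\in O$. Then

$$\langle u|\phi_t\rangle=\mathbb E\big[g_{S^c}\otimes\langle\tilde u|y_t\rangle\big].$$

Applying Eq. (6) to $g_{S^c}$ yields

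$$\langle u|(\phi_t)_{V_SO}|u\rangle\le\mathbb E\|\langle\tilde u|y_t\rangle\|^2=t^2\,\mathbb E\Big\langle\tilde u\Big|\frac X{(X+t)^2}\Big|\tilde u\Big\rangle.$$

The integral $\int_0^\infty X(X+t)^{-2}dt$ is the support projection of $X$, and $\mathbb E\|\tilde u\|^2=\|u\|^2$. This proves the first inequality in Eq. (10). The Schmidt decomposition gives $y_t=t(x_{\bar O}+t)^{-1}x$, so the second follows by exchanging the two sides.

Now use $w=\phi_t$ in Eq. (3). Together with Eq. (9), this gives

$$\Big\langle\psi\Big|\frac T{T+t}\Big|\psi\Big\rangle-k(t)\le\frac1t\Big(\langle\phi_t|T|\phi_t\rangle-\mathbb E\langle y_t|X|y_t\rangle\Big).$$

Integrate against $dt/t$. By Eq. (4), the left side becomes $\langle\psi|\ln T|\psi\rangle-\mathbb E\operatorname{Tr}X\ln X$. On the right, Eq. (10) and the trace condition give

$$\int_0^\infty\langle\phi_t|T|\phi_t\rangle\frac{dt}{t^2}\le1,$$

whereas

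$$\int_0^\infty\mathbb E\langle y_t|X|y_t\rangle\frac{dt}{t^2}=\mathbb E\operatorname{Tr}\int_0^\infty\frac{X^2}{(X+t)^2}\,dt=\mathbb E\operatorname{Tr}X=1.$$

Hence $\langle\psi|\ln T|\psi\rangle\le\mathbb E\operatorname{Tr}X\ln X$. ∎

The two bounds determine both the entropy and the averaged spectrum.

**Theorem 4.** If the $g_i$ are scrambling with constant $\kappa$, then

$$H_{\rm cut}(\theta)-\log\kappa\le\mathbb EH(X)\le H_{\rm cut}(\theta)+m.\tag{11}$$

The upper bound requires only independence and isotropy. Moreover, let $\Lambda'$ be the outcome of measuring $-\log(\kappa N)$ in the state $\theta$. For a scrambling family,

$$W_1(\Lambda,\Lambda')\le m+\log\kappa+4.$$

**Proof.** Eq. (11) follows from Theorem 2 and from Theorem 3 with $\tau_S=2^{-m}\theta_S$ and $\bar\tau_S=0$.

Let $\zeta$ be an independent random variable with $\Pr[\zeta\le u]=(1+2^{-u})^{-1}$, so that $\mathbb E|\zeta|=2$. At $t=2^{-u}$, the two sides of Eq. (7) are the distribution functions of $\Lambda+\zeta$ and $\Lambda'+\zeta$. Since these functions are ordered,

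$$W_1(\Lambda+\zeta,\Lambda'+\zeta)=\mathbb E\Lambda-\mathbb E\Lambda'\le m+\log\kappa.$$

Removing $\zeta$ from each variable costs at most $2$. ∎

### C. The decoupling error

We call $\mathcal T_{A_1\cdots A_m\to C}$ *Weyl-covariant* if, for every tensor product $W$ of Heisenberg–Weyl operators, there is a unitary $W'$ with $\mathcal T(W\cdot W^*)=W'\mathcal T(\cdot)W'^*$. Tracing out a subsystem of each $A_i$ is an example, with Weyl operators taken on each tensor factor.

**Theorem 5.** Let $\rho_{AE}$ be a state and $\mathcal T_{A\to C}$ a channel, where $A=A_1\cdots A_m$ and $|A_i|\ge2$. Put $\kappa=\prod_i|A_i|^2/(|A_i|^2-1)$, and let $J$ be as in Eq. (1).

1. For independent 1-designs, $\epsilon_{\rm dec}\ge J-m$.
2. For independent 2-designs, $J-m\le\epsilon_{\rm dec}\le J+\log\kappa$.
3. If $\mathcal T$ is Weyl-covariant, then
$$J-m\le\min_{U=U_1\otimes\cdots\otimes U_m}D\big(\mathcal T(U\rho_{AE}U^*)\,\|\,\omega_C\otimes\rho_E\big)\le J+\log\kappa.$$

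**Proof.** Take $\theta=\rho_{AE}\otimes\omega_{A'C}$, $V_i=A_iA'_i$, $O=CE$, and $g_i$ as in example (b). The Choi representation gives $X=\mathcal T(U\rho_{AE}U^*)$. Since $\mathbb EX=\theta_\emptyset$,

$$\epsilon_{\rm dec}=H(\theta_\emptyset)-\mathbb EH(X),\qquad J=H(\theta_\emptyset)-H_{\rm cut}(\theta).\tag{12}$$

Theorem 4 proves the first two claims.

For the third, fix $U_1,\dots,U_m$ and draw independent uniform Weyl operators $W_i$. The unitaries $W_iU_i$ form independent 1-designs. By covariance, every member of this ensemble has the same error as $U$. Claim 1 gives the lower bound, and claim 2 gives the upper bound. ∎

**Remark 6.** Neither side of Eq. (2) can be improved by a positive constant. Let $\mathcal T$ be the identity channel. If $\rho_A$ is maximally mixed and $E$ is trivial, then $\epsilon_{\rm dec}=0$. Every $\theta_S$ acts on $\psi$ as the scalar $1/|A|$, so $J=m$. If instead $\rho_{AE}=\Phi$, then

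$$\epsilon_{\rm dec}=2\log|A|,\qquad J=2\log|A|+\sum_i\log(1+|A_i|^{-2}).$$

The gap in the upper bound then vanishes as the dimensions grow.

Theorem 4 also applies when the $m$ random unitaries occur at different times in an arbitrary circuit of channels. Remove each unitary, keep its input as $A_i$, and replace its output by half of a maximally entangled pair whose other half is $A'_i$. The modified circuit prepares the required state $\theta$.

## IV. A single sender

For $m=1$, the operator formula reduces to classical probability. Write

$$\theta=\sum_i\lambda_i|u_i\rangle\langle u_i|,\qquad\sigma:=I_{V_1}\otimes\theta_O=\sum_j\mu_j|v_j\rangle\langle v_j|,$$

working on the support of $\sigma$, which contains that of $\theta$. Draw $(i,j)$ from the Nussbaum–Szkoła distribution $\lambda_i|\langle u_i|v_j\rangle|^2$ [19], and put $Z=\log(\lambda_i/\mu_j)$.

In decoupling, $Z=Z_\rho+Z_\omega$ is a sum of two independent variables, one for the state and one for the channel. Their means are $-H(A|E)_\rho$ and $-H(A'|C)_\omega$.

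**Theorem 7.** If $m=1$ and $g_1$ is $\kappa$-scrambling, then

$$\mathbb EZ_+-1\le H(\theta_O)-\mathbb EH(X)\le\mathbb EZ_++2+\log\kappa.$$

In particular, every unitary 2-design satisfies $|\epsilon_{\rm dec}-\mathbb E(Z_\rho+Z_\omega)_+|\le2.5$.

**Proof.** Apply Theorem 3 with $T=(\psi_O+\psi_{\bar O})/2$. The two marginals commute, and their joint distribution in $\psi$ is that of $(\mu_j,\lambda_i)$. Since $H(\theta_O)=-\mathbb E\log\mu_j$,

$$H(\theta_O)-\mathbb EH(X)\ge\mathbb E\log(1+2^Z)-1\ge\mathbb EZ_+-1.$$

For the upper bound, use

$$a\ln a=\int_0^\infty\big(e^{-ua}-1+a(1-e^{-u})\big)\frac{du}{u^2}.$$

The Golden–Thompson inequality $\operatorname{Tr}e^{-u(\theta+\sigma)}\le\operatorname{Tr}e^{-u\theta}e^{-u\sigma}$ then gives

$$\operatorname{Tr}(\theta+\sigma)\log(\theta+\sigma)\le\sum_{i,j}|\langle u_i|v_j\rangle|^2(\lambda_i+\mu_j)\log(\lambda_i+\mu_j).$$

As $\log(\theta+\sigma)\ge\log\sigma$, we obtain

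$$H(\theta_O)-H_{\rm cut}(\theta)\le\operatorname{Tr}(\theta+\sigma)\big(\log(\theta+\sigma)-\log\sigma\big)\le\mathbb E\big[(1+2^{-Z})\log(1+2^Z)\big].$$

The function $(1+1/r)\log(1+r)-(\log r)_+$ increases on $(0,1]$, decreases on $[1,\infty)$, and equals $2$ at $r=1$. Theorem 2 now gives the upper bound. The last claim uses $\kappa\le4/3$. ∎

**Corollary 8.** Let $v=\operatorname{Var}Z_\rho>0$. Split $A^n$ into a kept part $C$ and a discarded part $\bar C$, and define $z$ by

$$\log|C|-\log|\bar C|=nH(A|E)_\rho+z\sqrt{nv}.$$

For $\rho_{AE}^{\otimes n}$, both the Haar-averaged error and the error of the best unitary equal

$$\sqrt{nv}\;\mathbb E(z+G)_++O(1),$$

where $G$ is standard normal. The remainder is bounded by a constant depending only on $\rho$.

**Proof.** For the partial trace, $Z_\omega=\log|C|-\log|\bar C|$ is constant. The mean central limit theorem [20] states that a sum of $n$ independent copies of $Z_\rho$ lies within $W_1$ distance $\mathbb E|Z_\rho-\mathbb EZ_\rho|^3/v$ of the Gaussian with the same mean and variance. The positive part is 1-Lipschitz, so Theorems 5 and 7 give the claim. ∎

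## V. Second-order asymptotics for several senders

Fix $\theta$ and $m$. Let $K_S=-\log\theta_S$, extended by zero on the kernel, and define

$$H_S=H(\theta_S),\qquad H_*=\min_SH_S,\qquad\mathcal M=\{S:H_S=H_*\}.$$

For $S,T\in\mathcal M$, put $\Sigma_{ST}=\langle\psi|K_SK_T|\psi\rangle-H_*^2$.

This Gram matrix is real, even though the $K_S$ need not commute. If $T\subseteq S$, then $\langle\psi|K_SK_T|\psi\rangle=\operatorname{Tr}(\theta_SK_S)K_T$ is the trace of a product of two Hermitian operators. For general $S,T\in\mathcal M$, minimality forces equality in strong subadditivity,

$$H_S+H_T=H_{S\cap T}+H_{S\cup T}.$$

The equality condition [21] gives $K_T\psi=(K_{S\cap T}+K_{S\cup T}-K_S)\psi$, which reduces the claim to nested sets. Let $(G_S)_{S\in\mathcal M}$ be the centered real Gaussian vector with covariance $\Sigma$, and put $G_*=\min_{S\in\mathcal M}G_S$.

**Theorem 9.** For each $n$, contract $\theta^{\otimes n}$ with a scrambling family $g_i\in V_i^{\otimes n}$ whose constant is bounded in $n$. Then $(\Lambda_n-nH_*)/\sqrt n$ converges in distribution to $G_*$, and

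$$\mathbb EH(X_n)=nH_*+\sqrt n\,\mathbb EG_*+o(\sqrt n).$$

In particular, for $\rho^{\otimes n}$, $\mathcal T^{\otimes n}$ and independent 2-designs on the systems $A_i^n$,

$$\epsilon_{\rm dec}=n\max_{S\subseteq[m]}\big\{-H(A_S|E)_\rho-H(A'_S|C)_\omega\big\}+\sqrt n\,\mathbb E\max_{S\in\mathcal M}G_S+o(\sqrt n).$$

We need two lemmas. The first allows each cut to be smoothed separately. Define

$$u_t(Y):=\operatorname{Tr}\min(Y,Y^2/t),$$

and write $X_\chi$ for the output obtained by contracting a vector $\chi$ in place of $\psi$.

**Lemma 10.** If the $g_i$ are scrambling with constant $\kappa$, then every vector $\chi$ satisfies

$$\mathbb Eu_t(X_\chi)\le16^m\kappa\sum_Su_t(\chi_{V_SO}).$$

**Proof.** First let $m=1$. Put $P=\{\chi_O\le t\}$, $\bar P=\{\chi_{\bar O}\le t\}$ and $\phi=(P\otimes\bar P)\chi$. Then

$$\|\chi-\phi\|^2\le\operatorname{Tr}\chi_O(I-P)+\operatorname{Tr}\chi_{\bar O}(I-\bar P).$$

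Also, $\phi_O\le P\chi_O$ and $\phi_{\bar O}\le\bar P\chi_{\bar O}$. Complementary marginals have the same nonzero spectrum, so Eq. (5) gives

$$\mathbb E\operatorname{Tr}X_\phi^2\le\kappa(\operatorname{Tr}\phi_O^2+\operatorname{Tr}\phi_{\bar O}^2)\le\kappa(\operatorname{Tr}P\chi_O^2+\operatorname{Tr}\bar P\chi_{\bar O}^2).$$

Lemma 14(b) and Eq. (6) prove the case $m=1$.

For general $m$, condition on $g_1,\dots,g_{m-1}$ and apply this case to $g_m$. Two terms result, with $V_m$ assigned to $O$ and to $\bar O$, respectively. Apply the induction hypothesis to each. ∎

Let $K_S^{(n)}$ be the sum of $K_S$ over the $n$ copies, and put $\hat K_S=(K_S^{(n)}-nH_*)/\sqrt n$. For a real polynomial $r$ in variables indexed by $\mathcal M$, define

$$\psi_n[r]:=r\big((\hat K_S)_{S\in\mathcal M}\big)\,\psi^{\otimes n},$$

with a fixed order of factors in each monomial.

**Lemma 11.** For each fixed polynomial $r$, the following hold.

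(a) For $S\in\mathcal M$, the spectral measure of $\hat K_S$ in $\psi_n[r]$ converges weakly to $B\mapsto\mathbb E[r(G)^2\mathbf 1_{G_S\in B}]$. In particular, $\|\psi_n[r]\|^2\to\mathbb Er(G)^2$. For $S\notin\mathcal M$, its mass on every half-line $(-\infty,z]$ tends to zero.

(b) For every $S$ and $a$, put $P=\{K_S^{(n)}\le a\}$. Across the cut $S$, the vector $P\psi_n[r]$ has Schmidt rank at most $\operatorname{poly}(n)2^a$. The marginal of $(I-P)\psi_n[r]$ is at most $\operatorname{poly}(n)2^{-a}I$.

**Proof.** By Lemma 15 and the symmetry of $\Sigma$, all mixed moments of the $\hat K_S$, $S\in\mathcal M$, converge to those of $G$. The measure in (a) has Gaussian tails and is determined by its moments, which proves weak convergence. For $S\notin\mathcal M$, Lemma 15 shows that $\hat K_S-\sqrt n(H_S-H_*)$ has bounded second moment in $\psi_n[r]$. Chebyshev's inequality completes (a).

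For (b), let $\ell=\deg r$. Expand $\psi_n[r]$ into $O(n^\ell)$ vectors of bounded norm, each equal to $\psi$ on all but $\ell$ copies. For one summand, let $\Pi$ be the identity on these $\ell$ copies and the support projection of $\theta_S$ on the others.

Since $2^{-K_S}$ is positive definite, the marginal of this summand is at most $c\,\Pi\,2^{-K_S^{(n)}}$, with $c$ independent of $n$. Moreover, $\Pi$ commutes with $K_S^{(n)}$ and $\operatorname{Tr}\Pi\,2^{-K_S^{(n)}}=O(1)$. Both claims thus hold for each summand, with a constant in place of $\operatorname{poly}(n)$. The Schmidt rank and the largest Schmidt coefficient are subadditive, so (b) follows. ∎

**Proof of Theorem 9.** Write $a_n(z)=nH_*+z\sqrt n$. Fix $z\in\mathbb R$, $\delta>0$ and $0<\eta<1$. Partition the event $\{G_*\le z\}$ into events $\Omega_S\subseteq\{G_S\le z\}$, $S\in\mathcal M$, determined by $G$.

Polynomials are dense in Gaussian $L^2$ spaces. Choose $r_S$ with $\|r_S(G)-\mathbf 1_{\Omega_S}\|_2\le\eta$, and put $r_0=1-\sum_Sr_S$. Then $r_0(G)$ is within $O(\eta)$ of $\mathbf 1_{G_*>z}$ in $L^2$.

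*Upper tail.* Define

$$\phi=\sum_{S\in\mathcal M}\{\hat K_S\le z+\delta\}\,\psi_n[r_S].$$

By Lemma 11(a),

$$\limsup_n\|\psi^{\otimes n}-\phi\|^2\le\Pr[G_*>z]+O(\eta).$$

Contraction with the product vector $g$ cannot increase the Schmidt rank across any cut. By Lemma 11(b), $X_\phi$ therefore has rank at most $\operatorname{poly}(n)2^{a_n(z+\delta)}$. Lemma 14(a), with $t=2^{-a_n(z+2\delta)}$, and Eq. (6) give

$$\limsup_n\Pr[\Lambda_n\ge a_n(z+2\delta)]\le\Pr[G_*>z]+O(\eta).\tag{13}$$

*Lower tail.* Put $\chi=\psi_n[r_0]$ and $t=2^{-a_n(z-\delta)}$. For every $S\subseteq[m]$, Lemma 11(a) gives

$$\limsup_n\|\{\hat K_S\le z\}\chi\|=O(\eta).$$

The remaining part of $\chi$ has bounded norm, and its marginal across $S$ is at most $\operatorname{poly}(n)2^{-a_n(z)}I=o(t)I$. Lemma 14(b) shows that $\limsup_nu_t(\chi_{V_S^nO^n})=O(\eta^2)$. Hence $\limsup_n\mathbb Eu_t(X_\chi)=O(\eta^2)$ by Lemma 10.

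Apply Lemma 14(c) to the contractions of $\psi^{\otimes n}$ and $\chi$, with $c^2=2^{\delta\sqrt n}$, and take $L^2$ norms over $g$. Since $\psi^{\otimes n}-\chi=\psi_n[1-r_0]$, we obtain

$$\limsup_n\Pr[\Lambda_n<a_n(z-2\delta)]\le\Pr[G_*\le z]+O(\eta).\tag{14}$$

Let $\eta\to0$. As $z$ and $\delta$ are arbitrary, Eqs. (13) and (14) prove convergence in distribution.

*Convergence of means.* Let $z\ge1$ and $S\in\mathcal M$. The vector $\{\hat K_S\le z/2\}\psi^{\otimes n}$ has Schmidt rank at most $2^{a_n(z/2)}$ across $S$. Lemma 14(a) gives

$$\Pr[\Lambda_n\ge a_n(z)]\le\Pr[\hat K_S>z/2]+2^{-z\sqrt n/2},$$

where $\hat K_S$ is measured in $\psi^{\otimes n}$. For the other tail, use $\operatorname{Tr}X\{X>t\}\le u_t(X)$ and Lemma 10 with $t=2^{-a_n(-z)}$:

$$\Pr[\Lambda_n<a_n(-z)]\le16^m\kappa\sum_{T\subseteq[m]}\Big(\Pr[\hat K_T\le-z/2]+2^{-z\sqrt n/2}\Big).$$

By Chebyshev's inequality, both bounds are $O(z^{-2})$ uniformly in $n$. The rescaled variables are therefore uniformly integrable, and their means converge. The decoupling expansion follows from Eq. (12) and the symmetry $G\mapsto-G$. ∎

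## VI. Random tensor networks

Consider a graph with $m$ interior vertices and with boundary legs, some of which form the region $O$. Each link carries a bipartite pure state. Each interior vertex may also carry a bulk system.

Let $V_i$ consist of all systems at vertex $i$, and contract it with an independent vector as in example (a). The state $\theta$ is the joint link and bulk state, with the boundary legs outside $O$ traced out. For $S\subseteq[m]$, let $\partial S$ be the set of links with exactly one end in $S\cup O$.

**Corollary 12.**

(i) Suppose that the links are maximally entangled, with dimensions $D_e$, and that the bulk is in an arbitrary state $\rho$. Put $a(S)=\sum_{e\in\partial S}\log D_e$, and let $\rho_S$ be the bulk marginal on $S$. Then

$$0\le\mathbb EH(X)+\operatorname{Tr}\rho\log\sum_S2^{-a(S)}\rho_S\le m.$$

(ii) Suppose that there are no bulk systems and that link $e$ carries $\sum_c\sqrt{p_e(c)}\,|cc\rangle$. Draw independent labels $c_e\sim p_e$, and put $w(S)=-\sum_{e\in\partial S}\log p_e(c_e)$. Then

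$$\Big|\mathbb EH(X)-\mathbb E\min_Sw(S)\Big|\le m.$$

**Proof.** In (i), consider the subspace on which every link is in its maximally entangled state. It contains $\psi$, and each $\theta_S$ acts on it as $2^{-a(S)}\rho_S$. Theorem 4 with $\kappa=1$ gives the claim.

For (ii), replace each complete link projection in $\theta_S$ by the identity. This increases the operator and makes it diagonal in the label basis. Theorem 2 and operator monotonicity of the logarithm give

$$\mathbb EH(X)\ge-\mathbb E\log\sum_S2^{-w(S)}\ge\mathbb E\min_Sw(S)-m.$$

For the reverse bound, note that $w$ is submodular and has a smallest minimizer $S^*$. Submodularity shows that $S^*=S$ exactly when

$$w(T)>w(S)\ \text{ for all }T\subsetneq S,\qquad w(T)\ge w(S)\ \text{ for all }T\supseteq S.$$

Fix the labels $c$ on $\partial S$. The first condition then depends only on links inside the cut, and the second only on links outside it. Hence the component $\psi_{S,c}$ of $\psi$ with $S^*=S$ and cut labels $c$ is a product vector across $S$. These components are mutually orthogonal and sum to $\psi$.

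Write each nonzero component, after normalization, as $\alpha_{S,c}\otimes\beta_{S,c}$. Put $p(c)=\prod_{e\in\partial S}p_e(c_e)$ and

$$\tau_S=2^{-m}\sum_cp(c)\,|\alpha_{S,c}\rangle\langle\alpha_{S,c}|.$$

The traces sum to at most one, and

$$\sum_S\tau_S\ge2^{-m}\sum_{S,c}p(c)\,|\alpha_{S,c}\otimes\beta_{S,c}\rangle\langle\alpha_{S,c}\otimes\beta_{S,c}|.$$

The right side is a spectral decomposition whose support contains $\psi$. Theorem 3 and operator monotonicity yield $\mathbb EH(X)\le m+\mathbb Ew(S^*)$. ∎

**Remark 13.** Let $q=\operatorname{Tr}X$ and $\nu=\sum_{S\ne\emptyset}\operatorname{Tr}\theta_{V_S}^2$. We have $\mathbb Eq=1$, and Eq. (8) with trivial output gives $\mathbb Eq^2\le1+\nu$. Thus $\mathbb E|q-1|\le\sqrt\nu$, and Jensen's inequality gives $0\le\mathbb E[q\log q]\le\log(1+\nu)$. Since $H(X)=qH(X/q)-q\log q$,

$$\big|\mathbb EH(X/q)-\mathbb EH(X)\big|\le\sqrt\nu\,\log|O|+\log(1+\nu).$$

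For a fixed connected graph with nonempty boundary and maximally entangled links of dimension $D$, we have $\nu\le2^m/D$. Normalization then changes the average entropy by $o(1)$ as $D\to\infty$, uniformly in the bulk state.

## VII. Conclusion and Discussion

We determined the average relative entropy error of decoupling by independent 2-designs to within one bit per sender. The formula holds for all finite-dimensional states and channels. For Weyl-covariant channels, it also describes the best local unitaries. The same argument gives the average entropy and averaged spectrum of random tensor networks, with no compressibility assumption.

Our estimates are additive. They complement the exponential bounds of [3], which apply when the error is much smaller than one bit.

Two questions remain open. The remainder in Theorem 9 is $o(\sqrt n)$, and we do not know whether it is $O(1)$ for several senders, as it is in Corollary 8. It would also be useful to identify the states for which optimizing Theorem 3 over $\tau_S$ and $\bar\tau_S$ gives the entropy up to $o(1)$.

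## Appendix A: Auxiliary Lemmas

**Lemma 14.** Let $x,y$ be bipartite vectors with marginals $X,Y$ on the first system. For $t>0$ and $c>1$:

(a) $\operatorname{Tr}X\{X\le t\}\le\|x-y\|^2+t\operatorname{rank}Y$.

(b) $u_t(X)\le16\big(\|x-y\|^2+\operatorname{Tr}Y^2/t\big)$.

(c) $(1-1/c)\sqrt{\operatorname{Tr}X\{X>c^2t\}}\le\|x-y\|+\sqrt{u_t(Y)}$.

**Proof.** Let $s_j$ and $r_j$ be the Schmidt coefficients of $x$ and $y$ in decreasing order. Mirsky's inequality [22] states that $\sum_j(s_j-r_j)^2\le\|x-y\|^2$.

For (a), an index with $r_j=0$ contributes at most $(s_j-r_j)^2$, and every other index contributes at most $t$.

For (b), use $s_j^2\le4(s_j-r_j)^2$ when $r_j\le s_j/2$, and $s_j^4\le16r_j^4$ otherwise.

For (c), every index with $s_j>c\sqrt t$ satisfies

$$(1-1/c)s_j\le|s_j-r_j|+(r_j-\sqrt t)_+.$$

Take $\ell^2$ norms and use $\sum_j(r_j-\sqrt t)_+^2\le u_t(Y)$. ∎

**Lemma 15** (Algebraic central limit theorem [23]). Let $B_1,\dots,B_\ell$ be Hermitian operators with zero mean in the unit vector $\psi$. Let $\hat B_j$ be $n^{-1/2}$ times the sum of $B_j$ over $n$ copies. Then

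$$\lim_{n\to\infty}\langle\psi^{\otimes n}|\hat B_1\cdots\hat B_\ell|\psi^{\otimes n}\rangle=\sum_\pi\ \prod_{\{i<j\}\in\pi}\langle\psi|B_iB_j|\psi\rangle,$$

where $\pi$ ranges over the pairings of $\{1,\dots,\ell\}$.
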